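# Level Lines and Integral Functionals on Sobolev Spaces

Claude

*Autonomous unpublished manuscript*

Let $\Omega\subset\mathbb R^d$ be bounded and open, and let $1\le p<\infty$. Let $I_f$ and $I_g$ be finite-valued integral functionals on $W_0^{1,p}(\Omega,\mathbb R^m)$ whose integrands are merely measurable in $(x,u,\nabla u)$. Suppose that $I_f$ is constant on one level line $\{I_g=a\}$, where $\inf I_g<a<\sup I_g$. We prove that, if $d\ge2$ and $p\le d$, then $f$ is a multiple of $g$ plus a null Lagrangian. This is false for every other pair $(d,p)$. For $d\ge 2$ and $p\le d$ the result extends to $n$ constraints, under a transversality condition which holds on a dense, relatively open part of the range. For $p>d$ and continuous functionals, a local form holds at each regular point of the level line, outside at most $2n$ points of the domain. The number $2n$ is sharp.

*Keywords:* Integral functional, level line, multipliers, null Lagrangian, measurable integrands, Sobolev space

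*2020 Mathematics Subject Classification:* 46E35, 49K27, 47H30

## 1. Introduction

A. Bourass and E. Giner [4] study integral functionals on decomposable sets over an atomless measure. Using multipliers provided by Lyapunov's theorem, they describe when a level line is contained in a level set, and when it is contained in another level line. For finite-valued functionals, the two inequalities of their Corollary 5.5 combine into the following rule. If $a$ lies in the relative interior of the range of $I_g$, then

$$I_g^{-1}(a)\subset I_f^{-1}(r)\iff \exists\,y^\star\in\mathbb R^n:\ I_f-r=\langle y^\star,I_g-a\rangle\ \text{ everywhere}.\tag{1}$$

We ask whether (1) holds on a Sobolev space. In other words, does a single level line determine a variational integral?

Sobolev spaces are not decomposable, and the multiplier inequalities behind (1) fail on them. Take $g=|\nabla u|^p$ and $f=|u|^q$ with $q$ slightly larger than $p$. By Sobolev's inequality, $I_g^{-1}(1)$ lies in a level set $\{I_f\le r\}$. Yet homogeneity excludes any inequality $I_f-r\le y^\star(I_g-1)$. We shall see that the scalar form of (1) nevertheless holds on $W_0^{1,p}$ exactly when $d\ge2$ and $p\le d$, that is, when points have zero capacity. The integrands need no convexity, differentiability or continuity, only finite integrals.

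The later multiplier results of E. Giner [7] and N. Sagara [12] also rest on Lyapunov-type convexity. On Sobolev spaces, G. Bouchitté and I. Fragalà [3] develop a duality for nonconvex scalar problems, while M. Korda and R. Ríos-Zertuche [9] show that integral constraints can create a relaxation gap. For smooth data, the classical Lagrange rule relates the first variations at each regular point of the level line, but says nothing away from it. Related rigidity results for sums of functions of independent variables are the solution of Pexider's equation [1] and the uniqueness of additive utilities, see G. Debreu [6]. We know of no earlier form of (1) on Sobolev spaces.

In section 2, for $d\ge2$ and $p\le d$, we construct paths along which all finite-valued integral functionals are continuous.

In section 3, for the same exponents, we show that perturbations near finitely many points fill a relatively open part of the range. This takes the place of Lyapunov's theorem.

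In section 4, we deduce (1) at every transversal value $a$. For one constraint these include all values strictly between the infimum and the supremum. For several constraints they include a dense, relatively open part of the range. An example with two constraints shows that the relative interior condition of [4] no longer suffices.

In section 5, we show that (1) fails for the remaining exponents. For continuous functionals, at a regular point of the level line, the local failure is confined to at most $2n$ points of the domain. If moreover $p>d$ and the functionals are analytic along lines, (1) holds globally up to $2n$ terms of the form $\phi_j(u(z_j))$. Both bounds are attained.

## 2. Increments and continuous paths

Throughout, $\Omega$ is a non-empty bounded open subset of $\mathbb R^d$, $1\le p<\infty$, and $X=W_0^{1,p}(\Omega,\mathbb R^m)$, with the norm $\|u\|=\|u\|_p+\|\nabla u\|_p$. Elements of $X$ are extended by zero to $\mathbb R^d$. Other Dirichlet data reduce to this case by translation. With $\|\varphi\|_{C^1}=\|\varphi\|_\infty+\|\nabla\varphi\|_\infty$, we have $\|\varphi u\|\le\|\varphi\|_{C^1}\|u\|$. We shall often assume

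$$(H)\qquad d\ge2\quad\text{and}\quad p\le d.$$

An integrand $h:\Omega\times\mathbb R^m\times\mathbb R^{m\times d}\to\mathbb R^N$ is called *admissible* if it is Lebesgue$\,\otimes\,$Borel measurable and $h(u)=h(\cdot,u,\nabla u)$ is integrable for every $u\in X$. We then set

$$I_h(u)=\int_\Omega h(u)\,dx,\qquad \Delta_h(u,w)=I_h(u+w)-I_h(u).$$

All integrands are admissible unless the contrary is stated. We call $h$ a *null Lagrangian* if $I_h$ is constant on $X$.

Since $h(u+w)=h(u)$ a.e. outside $\operatorname{supp}w$, we have

$$\Delta_h(u,w)=\Delta_h(v,w)\quad\text{if }u=v\text{ on an open set containing }\operatorname{supp}w,\tag{2}$$

$$\Delta_h(u,w+w')=\Delta_h(u,w)+\Delta_h(u,w')\quad\text{if }w,w'\text{ have disjoint supports}.\tag{3}$$

For an open set $U\subset\mathbb R^d$, let $X(U)=\{w\in X:\operatorname{supp}w\subset U\}$. For a finite set $P\subset\mathbb R^d$, let

$$P_\varepsilon=\bigcup_{z\in P}B(z,\varepsilon),\qquad X_\varepsilon(P)=\{w\in X(P_\varepsilon):\|w\|<\varepsilon\}.$$

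We write $X_\varepsilon(z)$ when $P=\{z\}$. If the balls are disjoint, each element of $X_\varepsilon(P)$ is a sum of elements of the sets $X_\varepsilon(z)$, $z\in P$.

**Lemma 2.1.** *Assume $(H)$, and let $P$ be finite. There are functions $\chi_j\in C_c^\infty(\mathbb R^d)$, each equal to $1$ near $P$, such that for all $u\in X$ and $\varepsilon>0$ we have $\chi_ju\in X_\varepsilon(P)$ for large $j$.*

**Proof.** It suffices to treat $P=\{z\}$ and add the resulting functions. Choose $R$ with $\Omega\subset B(z,R/e)$, and put $\ell(x)=\log(R/|x-z|)$. Then $\ell\ge1$ on $\Omega$, and

$$\frac{u}{|x-z|\,\ell}\in L^p(\Omega)\qquad\text{for all }u\in X.$$

For $p<d$ this follows from Hardy's inequality in $\mathbb R^d$. For $p=d\ge2$ it is the one-dimensional Hardy inequality in the variable $\ell$, applied on each ray from $z$.

Let $\vartheta$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $j\ge1$, set $\chi_j=\vartheta(\log\ell-j)$ where $\ell>1$, with $\chi_j(z)=1$, and $\chi_j=0$ elsewhere. The supports shrink to $z$, and $|\nabla\chi_j|\le C/(|x-z|\ell)$ on $\Omega$. Dominated convergence gives $\|\chi_ju\|\to0$. ∎

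The next proof is a gliding hump argument, of the kind used by M. A. Krasnosel'skii [10] for superposition operators.

**Lemma 2.2.** *Assume $(H)$. For every $u\in X$ and every finite set $P$,*

$$\lim_{\varepsilon\to0}\ \sup\{|\Delta_h(u,w)|:w\in X_\varepsilon(P)\}=0.$$

**Proof.** By (3) we may take $P=\{z\}$. Suppose the assertion false. Since $h(u)$ is integrable, there are $\delta>0$, $\varepsilon_j\to0$ and $w_j\in X_{\varepsilon_j}(z)$ with

$$\int_{\Omega\cap B(z,\varepsilon_j)}|h(u+w_j)|\,dx>\delta .$$

For each $j$, choose $i$ so large that $w_j'=(1-\chi_i)w_j$ has norm less than $2\varepsilon_j$, and that this inequality persists when $\operatorname{supp}\chi_i$ is removed from the domain of integration. Then $w'_j$ is supported in an annulus $A_j=\{\rho_j<|x-z|<\varepsilon_j\}$ with $\rho_j>0$, and

$$\int_{\Omega\cap A_j}|h(u+w'_j)|\,dx>\delta .$$

Pass to a subsequence for which the annuli are disjoint and $\sum\varepsilon_j<\infty$. The function $v=u+\sum w'_j$ belongs to $X$ and equals $u+w_j'$ on $A_j$. Hence $h(v)$ is not integrable, a contradiction. ∎

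The functional $I_h$ need not be continuous along segments, as $I_h(u)=|\{u\ne0\}|$ shows. We therefore use paths which, during a short time, change the function only on a small set.

**Proposition 2.3.** *There is a family $(\varphi_t)_{0\le t\le1}$ in $C_c^1(\mathbb R^d)$, with $\varphi_0=0$ and $\varphi_1=1$ on $\Omega$, such that for all $w\in X$ and $t\in[0,1]$:*

(i) $\|\varphi_tw\|\le2\|w\|$;

(ii) *there is a set $P\subset\operatorname{supp}w$ of at most two points such that, for every $\varepsilon>0$, we have $(\varphi_s-\varphi_t)w\in X_\varepsilon(P)$ for all $s$ close enough to $t$.*

**Proof.** Given $\psi\in C_c^\infty(\mathbb R^d)$ and $\varepsilon>0$, we can split $\psi$ into an ordered sum $\psi_1+\dots+\psi_M$ of smooth functions, $M\ge2$, such that:

- $\operatorname{supp}\psi_i\subset\operatorname{supp}\psi$, $\operatorname{diam}\operatorname{supp}\psi_i\le\varepsilon$ and $\|\psi_i\|_{C^1}\le\varepsilon$;
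- every partial sum is within $C^1$-distance $\varepsilon$ of the segment $\{s\psi:0\le s\le1\}$.

Indeed, take smooth functions $\eta_1,\dots,\eta_K$ with supports of diameter at most $\varepsilon$ and with sum $1$ on $\operatorname{supp}\psi$. Choose an integer $L\ge2$ with $\sum\|\eta_i\psi\|_{C^1}\le L\varepsilon$, and repeat the list $\eta_1\psi/L,\dots,\eta_K\psi/L$ exactly $L$ times.

Put $\varepsilon_k=2^{-k-1}$. To the interval $[0,1]$, of generation $0$, attach a function $\psi_0\in C_c^\infty(\mathbb R^d)$ equal to $1$ on $\Omega$. If $\psi_J$ is attached to an interval $J$ of generation $k-1$, split it as above with $\varepsilon=\varepsilon_k$. Divide $J$ into $M$ equal closed intervals, of generation $k$, and attach the pieces to them in order.

If $t$ is an endpoint in some generation, let $\varphi_t$ be the sum of the $\psi_J$ over the intervals of that generation lying to the left of $t$. This does not depend on the generation chosen.

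Let $J$ have generation $k\ge1$ and left endpoint $\alpha$, and let $t\in J$ be an endpoint of some generation. Then $\varphi_t-\varphi_\alpha$ is a finite sum which contains, for each $i\ge k$, at most one partial sum from the splitting of a function of generation $i$ attached to a subinterval of $J$. Thus

$$\operatorname{supp}(\varphi_t-\varphi_\alpha)\subset\operatorname{supp}\psi_J,\qquad\|\varphi_t-\varphi_\alpha\|_{C^1}\le\sum_{i\ge k}(\varepsilon_i+\varepsilon_{i+1})=3\varepsilon_k.\tag{4}$$

Each generation is finite, so $t\mapsto\varphi_t$ is uniformly continuous in $C^1$ on the dense set of endpoints. It extends to $[0,1]$, and (4) then holds for all $t\in J$.

By (4) with $k=1$, each $\varphi_t$ is within $4\varepsilon_1=1$ of some $s\psi_0$ with $0\le s\le1$. This gives (i).

For $t<1$, let $J_k$ be the interval of generation $k$ containing a right neighbourhood of $t$. The compact sets $\operatorname{supp}\psi_{J_k}\cap\operatorname{supp}w$ decrease, and their diameters tend to $0$. They are therefore eventually empty or shrink to one point. The same holds on the left of $t$, and (ii) follows from (4). ∎

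**Theorem 2.4.** *Assume $(H)$, or assume that $I_h$ is continuous. For all $u,w\in X$, the map $t\mapsto I_h(u+\varphi_tw)$ is continuous. In particular, $I_h(X)$ is path connected.*

**Proof.** We have

$$I_h(u+\varphi_sw)-I_h(u+\varphi_tw)=\Delta_h\big(u+\varphi_tw,(\varphi_s-\varphi_t)w\big).$$

Apply 2.3(ii), together with Lemma 2.2 or the continuity of $I_h$. ∎

## 3. On the range of a vector integral functional

For an open set $U$, put

$$L_h(U)=\operatorname{span}\{\Delta_h(v,w):v\in X,\ w\in X(U)\}.$$

The space $L_h=L_h(\mathbb R^d)$ is the direction of the affine hull of $I_h(X)$. Relative interiors and relatively open sets always refer to this affine hull.

The spaces $\operatorname{span}\Delta_h(u,X_\varepsilon(z))\subset\mathbb R^N$ decrease as $\varepsilon$ decreases, so they are constant for small $\varepsilon$. We denote their final value by $V_h(u,z)$.

**Definition 3.1.** Let $W$ be a subspace of $\mathbb R^N$ of dimension $k$. A set of $k$ distinct points $z_1,\dots,z_k$ is a *frame of $W$ at $u$* if each $V_h(u,z_i)$ is contained in $W$ and some vectors $e_i\in V_h(u,z_i)$ form a basis of $W$. The empty set is a frame of $\{0\}$.

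**Proposition 3.2.** *Assume $(H)$, or assume that $I_h$ is continuous. If $P$ is a frame of $W$ at $u$, then for every $\varepsilon>0$ the set $\Delta_h(u,X_\varepsilon(P))$ contains a non-empty open subset of $W$.*

We need a fact on sums of continua, for which see T. Banakh, E. Jabłońska and W. Jabłoński [2]. For paths it has a short proof.

**Lemma 3.3.** *Let $\gamma_1,\dots,\gamma_k:[0,1]\to\mathbb R^k$ be continuous, with $\gamma_i(0)=0$. If the vectors $\gamma_i(1)$ form a basis, then $K=\sum_i\gamma_i([0,1])$ has non-empty interior.*

**Proof of 3.3.** Extend $\gamma_i$ to $\mathbb R$ by $\gamma_i(t+1)=\gamma_i(t)+\gamma_i(1)$. The map $(t_i)\mapsto\sum\gamma_i(t_i)$ differs from a linear isomorphism by a bounded continuous map, so it is onto by Brouwer's theorem. Hence countably many translates of the compact set $K$ cover $\mathbb R^k$, and Baire's theorem applies. ∎

**Proof of 3.2.** We may assume $k\ge1$. Decrease $\varepsilon$ so that the balls $B(z_i,\varepsilon)$ are disjoint and $\Delta_h(u,X_\varepsilon(z_i))\subset W$. Each $e_i$ is a linear combination of elements of $\Delta_h(u,X_{\varepsilon/2k}(z_i))$. By multilinearity of the determinant, there are $w_i\in X_{\varepsilon/2k}(z_i)$ such that the vectors $\Delta_h(u,w_i)$ form a basis of $W$.

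The paths $\gamma_i(t)=\Delta_h(u,\varphi_tw_i)$ lie in $W$ by 2.3(i), and are continuous by 2.4. Moreover $\sum\varphi_{t_i}w_i\in X_\varepsilon(P)$, and by (3) its increment at $u$ is $\sum\gamma_i(t_i)$. Lemma 3.3 concludes the proof. ∎

**Proposition 3.4.** *Assume $(H)$.*

(i) *The space $V_h(u,z)$ does not depend on $u$. We write it $V_h(z)$.*

(ii) *For every open set $U$ and every finite set $P$,*

$$L_h(U)=\sum_{z\in U\setminus P}V_h(z).$$

**Proof.** (i) Let $u,v\in X$, and choose $\varepsilon$ with $\Delta_h(u,X_\varepsilon(z))\subset V_h(u,z)$. Lemma 2.1 gives $y=\chi_j(v-u)\in X_{\varepsilon/2}(z)$ such that $u+y=v$ on some ball $B(z,\varepsilon')$, $\varepsilon'\le\varepsilon/2$. For $w\in X_{\varepsilon'}(z)$, (2) yields

$$\Delta_h(v,w)=\Delta_h(u,y+w)-\Delta_h(u,y)\in V_h(u,z).$$

Thus $V_h(v,z)\subset V_h(u,z)$, and we may exchange $u$ and $v$.

(ii) Let $W$ be the sum on the right. Clearly $W\subset L_h(U)$. Take $v\in X$, and first let $w\in X(U\setminus P)$. By 2.3(ii), (3) and (i), the class of $I_h(v+\varphi_tw)$ modulo $W$ is locally constant in $t$. Hence $\Delta_h(v,w)\in W$.

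For general $w\in X(U)$, use the functions $\chi_j$ associated with $P$. Then $(1-\chi_j)w\in X(U\setminus P)$, and $I_h(v+w-\chi_jw)\to I_h(v+w)$ by 2.1 and 2.2. Since $W$ is closed, $\Delta_h(v,w)\in W$. ∎

Under $(H)$, frames therefore do not depend on $u$. We call an open set $U$ *full* for $h$ if $L_h(U)=L_h$.

**Corollary 3.5.** *Assume $(H)$. An open set is full if and only if it contains a frame of $L_h$. Moreover, there is an infinite sequence of full sets with pairwise disjoint closures.*

**Proof.** An open set containing a frame of $L_h$ is clearly full. Conversely, let $U$ be full. Suppose that distinct points $z_1,\dots,z_i\in U$ and independent vectors $e_j\in V_h(z_j)$ have been chosen, with $0\le i<\dim L_h$. By 3.4(ii), some other point $z\in U$ has $V_h(z)\not\subset\operatorname{span}(e_1,\dots,e_i)$. Induction gives a frame.

By 3.4(ii) again, a full set remains full when finitely many points are removed. It therefore contains two disjoint frames, and hence two full sets with disjoint closures. Starting from $\mathbb R^d$, keep one of these two sets and repeat the construction inside the other. ∎

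## 4. Transversality and inclusion of level lines

From now on, $g$ takes its values in $\mathbb R^n$. The following condition asks that $a$ remain relatively interior to the range when the unknown is frozen near finitely many points.

**Definition 4.1.** A vector $a$ is a *transversal value* of $I_g$ if, for every finite set $P$, there are an open set $U\supset P$ and $v\in X$ such that

$$\{I_g(u):u\in X,\ u=v\text{ on }U\}$$

is a neighbourhood of $a$ in the affine hull of $I_g(X)$.

When $I_g$ is continuous, we call $u_0$ a *regular point* if $I_g$ is Fréchet differentiable at $u_0$ and $I_g'(u_0)$ maps $X$ onto $\mathbb R^n$. The next lemma is standard, see H. Halkin [8], and does not require $(H)$.

**Lemma 4.2.** *Let $I_g$ be continuous, let $u_0$ be a regular point, and let $Y\subset X$ be a subspace with $I_g'(u_0)Y=\mathbb R^n$. For every $\rho>0$, the set $\{\Delta_g(u_0,w):w\in Y,\ \|w\|<\rho\}$ is a neighbourhood of $0$.*

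**Proof.** Let $S:\mathbb R^n\to Y$ be a linear right inverse of $I_g'(u_0)$. The continuous map $\Gamma(c)=\Delta_g(u_0,Sc)$ satisfies $\Gamma(c)=c+o(|c|)$. For small $\delta$ and $|s|\le\delta/2$, the map $c\mapsto c-\Gamma(c)+s$ sends the closed ball of radius $\delta$ into itself. A fixed point solves $\Gamma(c)=s$. ∎

**Proposition 4.3.** *Assume $(H)$.*

(i) *If $n=1$ and $\inf I_g<a<\sup I_g$, then $a$ is transversal.*

(ii) *If $I_g$ is continuous and $I_g^{-1}(a)$ contains a regular point, then $a$ is transversal.*

(iii) *For every $g$, the transversal values contain a relatively open set which is dense in $I_g(X)$.*

**Proof.** (i) Choose $u_\pm$ with $I_g(u_-)<a<I_g(u_+)$. Given $P$, Lemmas 2.1 and 2.2 allow us to assume that both functions vanish on an open set $U\supset P$. The path $u_-+\varphi_t(u_+-u_-)$ also vanishes on $U$. By 2.4, $I_g$ takes every intermediate value along it.

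(ii) Let $u_0$ be the regular point. By 2.1, the subspace $X(\mathbb R^d\setminus P)$ is dense. It thus contains a finite-dimensional space $Y$ with $I_g'(u_0)Y=\mathbb R^n$. The elements of $Y$ vanish on a common neighbourhood of $P$. Apply 4.2 and take $v=u_0$.

(iii) Fix $u\in X$ and $\delta>0$. Let $(U_j)_{j\ge1}$ be full sets for $g$ with disjoint closures. By 3.5, 3.2 and 2.2, there are non-empty open sets $O_j\subset L_g$ whose elements have norm at most $2^{-j}\delta$ and are of the form $\Delta_g(u,w)$, with $w\in X(U_j)$ and $\|w\|\le2^{-j}$. The set

$$\Big\{I_g(u)+\sum_{j\ge1}s_j:\ s_j\in O_j\Big\}$$

is non-empty, relatively open, and lies within distance $\delta$ of $I_g(u)$. We show that each of its elements $a$ is transversal.

Choose $w_j$ as above with $\Delta_g(u,w_j)=s_j$, and put $v=u+\sum w_j\in X$. Then $g(v)=g(u+w_j)$ a.e. on $U_j$, and $g(v)=g(u)$ a.e. outside $\bigcup U_j$. Countable additivity gives $I_g(v)=a$. A finite set $P$ misses some $\overline{U_j}$. Changing only this $w_j$ leaves $v$ unchanged on $\mathbb R^d\setminus\overline{U_j}$, and produces all values in $a-s_j+O_j$. ∎

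**Theorem 4.4.** *Assume $(H)$, and let $a$ be a transversal value of $I_g$. For every admissible $f$ with values in $\mathbb R^l$, there is $b\in\mathbb R^l$ such that $(a,b)$ lies in the relative interior of the range of $(I_g,I_f)$.*

**Proof.** Put $h=(g,f)$. By 3.5, $L_h$ has a frame $P$. Transversality gives an open set $U\supset P$, a function $v$ and $\delta>0$ with the following property: for every $s\in L_g$ with $|s|<\delta$, some $u\in X$ satisfies

$$u=v\ \text{ on }U,\qquad I_g(u)=a-s.\tag{5}$$

By 2.2, choose $\varepsilon$ so small that $P_\varepsilon\subset U$ and $|\Delta_g(v,w)|<\delta$ for all $w\in X_\varepsilon(P)$. By 3.2, the set $\Delta_h(v,X_\varepsilon(P))$ contains a non-empty open subset $O$ of $L_h$.

Pick $(s,\tau)\in O$. Then $s\in L_g$ and $|s|<\delta$, so there is $u$ satisfying (5). By (2), $\Delta_h(u,w)=\Delta_h(v,w)$ for all $w\in X_\varepsilon(P)$. Hence the range of $I_h$ contains the relatively open set $I_h(u)+O$. This set contains $(a,I_f(u)+\tau)$. ∎

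**Corollary 4.5.** *(The multiplier rule for level lines). Assume $(H)$. Let $a$ be a transversal value of $I_g$; for $n=1$ it suffices that $\inf I_g<a<\sup I_g$. For a scalar admissible $f$ and $r\in\mathbb R$, the following are equivalent:*

(i) $I_g^{-1}(a)\subset I_f^{-1}(r)$;

(ii) *there is $y^\star\in\mathbb R^n$ such that $I_f(u)-r=\langle y^\star,I_g(u)-a\rangle$ for all $u\in X$.*

*Moreover, if no integrand $f-\langle y^\star,g\rangle$ is a null Lagrangian, then the values of $I_f$ on $I_g^{-1}(a)$ contain a non-empty open interval.*

**Proof.** Let $h=(g,f)$, and let $b$ be given by 4.4. If $(0,1)\in L_h$, then $I_f$ takes all values near $b$ on $I_g^{-1}(a)$. Otherwise some linear form $(s,\tau)\mapsto\tau-\langle y^\star,s\rangle$ vanishes on $L_h$, and

$$I_f-b=\langle y^\star,I_g-a\rangle\quad\text{on }X.$$

This proves the last assertion. Under (i), only the second case is possible, and $b=r$ because $(a,b)$ is in the range. The converse is immediate. ∎

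**Corollary 4.6.** *(Equality of level sets). Assume $(H)$, $n=1$ and $\inf I_g<a<\sup I_g$. If $\{I_g\le a\}=I_f^{-1}(C)$ for an admissible $f$ with values in $\mathbb R^l$ and some set $C\subset\mathbb R^l$, then $I_g$ is an affine function of $I_f$. In particular, for scalar $f$,*

$$\{I_g\le a\}=\{I_f\le r\}\iff \exists\,y^\star>0:\ I_f-r=y^\star(I_g-a)\ \text{ on }X.$$

**Proof.** Take $h$ and $b$ as in 4.4. If $(1,0)\in L_h$, then $(a,b)$ and $(a+t,b)$ both belong to the range for small $t>0$. This would give both $b\in C$ and $b\notin C$. So a linear form with non-zero first coefficient vanishes on $L_h$, which is the first assertion.

In the scalar case, since $I_g$ is not constant, we get $I_f=y^\star I_g+c$. By 2.4, the range of $I_g$ contains a neighbourhood of $a$. On it, the conditions $s\le a$ and $y^\star s+c\le r$ are equivalent. This forces $y^\star>0$ and $y^\star a+c=r$. The converse is clear. ∎

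**Remark 4.7.** (a) Suppose that $f$ and $g$ are continuous functions of $\nabla u$ alone, and that 4.5(ii) holds. Perturbing functions which are affine on a ball shows that $f-\langle y^\star,g\rangle$ is quasiaffine. A continuous quasiaffine function is an affine combination of the minors of its argument [5, Theorem 5.20]. In this case the rule thus gives a pointwise identity between the integrands.

(b) Unlike in [4], infinite values cannot be allowed. Let $m=1$, and let $D$ be a ball with closure in $\Omega$. On $D$, take $f=u^2$, and take $g=u$ if $\nabla u=0$ and $g=+\infty$ otherwise. Let both vanish outside $D$. Then $I_f=I_g^2/|D|$ wherever $I_g$ is finite.

We do not claim that transversality is necessary for 4.5. However, for two constraints it cannot be replaced by the condition that $a$ be interior to the range.

**Example 4.8.** Let $p=2\le d$ and $m=1$. Let $D,D'$ be balls with disjoint closures contained in $\Omega$, and put $T(t)=\min(|t|,1)$. Let $\theta:\mathbb R\to[0,2]$ be even and continuous, with $\theta=0$ on $[-1,1]$ and $\theta(t)=1+|t|^{-1/2}$ for $|t|\ge2$. Set

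$$E(u)=\int_D\big(T(u)+|\nabla T(u)|\big)\,dx,\qquad G_2(u)=E(u)-\int_D\theta(u)\,dx.$$

We first determine the sign of $G_2$ in two regions.

Suppose that $\|u\|_{L^2(D)}\le\delta$, and let $A=D\cap\{|u|>1\}$. Then $|A|\le\delta^2$, and the Sobolev inequality in $W^{1,1}(D)$ gives $|A|^{1-1/d}\le CE(u)$. Hence

$$\int_D\theta(u)\,dx\le2|A|\le2C\delta^{2/d}E(u).$$

For a small fixed $\delta$, it follows that $G_2(u)>0$ unless $u=0$ on $D$.

Next suppose that $\int_D|\nabla u|^2\le1$ and that the mean $c$ of $u$ on $D$ satisfies $|c|\ge4$. By Poincaré's inequality, the set $A'=D\cap\{|u-c|>|c|/2\}$ has measure at most $Cc^{-2}$. On $D\setminus A'$ we have $2\le|u|\le2|c|$. Therefore

$$G_2(u)\le|A'|+|A'|^{1/2}-(|D|-|A'|)(2|c|)^{-1/2}.$$

So there is $M\ge4$ such that $G_2(u)<0$ for all such $u$ with $|c|\ge M$.

Now let $\Sigma=\{0\}\cup\{|t|\ge M+1\}$, and define

$$G_1(u)=\int_D\big(|\nabla u|^2+\operatorname{dist}(u,\Sigma)^2\big)\,dx+\int_{D'}u^2\,dx.$$

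The pair $G=(G_1,G_2)$ has an admissible integrand. If $G_1(u)=\varepsilon$, then both $\|u-c\|_{L^2(D)}$ and $\operatorname{dist}(c,\Sigma)$ are $O(\sqrt\varepsilon)$. For a small fixed $\varepsilon>0$, every such $u$ lies in one of the two regions above. Thus all functions on the level line $G^{-1}(\varepsilon,0)$ vanish on $D$.

The value $(\varepsilon,0)$ is interior to the range. Indeed, let $s$ be small. Take $u$ constant on $D$, equal to $s/|D|$ if $s\ge0$ and to $(|D|/s)^2$ if $s<0$. Then $G_2(u)=s$, and $D$ contributes at most $s^2/|D|$ to $G_1$. A suitable constant on $D'$ adjusts $G_1$ to any value near $\varepsilon$.

Finally, $F(u)=\int_Du\,dx$ vanishes on this level line. It is odd and non-zero, whereas $G$ is even. So $F$ is not an affine function of $G$.

## 5. Multipliers and exceptional points

We now drop $(H)$. When it fails, point values are themselves integral functionals.

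**Example 5.1.** Suppose that $p>d$ or $d=1$, and let $z\in\Omega$. The kernel

$$K_z(x)=\frac{z-x}{|S^{d-1}|\,|z-x|^d}$$

belongs to $L^{p'}(\Omega)$, and $v(z)=\int_\Omega K_z\cdot\nabla v\,dx$ for scalar $v\in W_0^{1,p}(\Omega)$. Apply this to the first component $u_1$ of $u$ and to $u_1^2$. For distinct points $z_1,\dots,z_{2n}\in\Omega$, we obtain admissible integrands with

$$I_g(u)=\big(u_1(z_i)-u_1(z_{n+i})\big)_{1\le i\le n},\qquad I_f(u)=\sum_{i=1}^n\big(u_1(z_i)^2-u_1(z_{n+i})^2\big).$$

Both functionals are continuous, $I_g$ is linear and onto, and $I_g^{-1}(0)\subset I_f^{-1}(0)$.

Let $w$ be supported near one of the points $z_j$, with $w_1(z_j)\ne0$. For all $u$ and $y^\star$, the function $I_f-\langle y^\star,I_g\rangle$ is a polynomial of degree exactly two along the line $u+tw$. With $n=1$, this shows that $(H)$ is necessary for the scalar statement of Corollary 4.5.

In this example the rule fails at $2n$ points. The next theorem shows that, at a regular point, it cannot fail at more.

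**Theorem 5.2.** *Let $d\ge1$ and $1\le p<\infty$. Let $f$ be scalar, and suppose that $I_f$ and $I_g$ are continuous. Let $u_0$ be a regular point of $I_g$, and put $a=I_g(u_0)$. Suppose that $I_f$ is constant on the intersection of $I_g^{-1}(a)$ with a neighbourhood of $u_0$.*

*Then there are $y^\star\in\mathbb R^n$ and a set $Z\subset\mathbb R^d$ of at most $2n$ points with the following property: for every $z\notin Z$ there is $\varepsilon>0$ such that $I_f-\langle y^\star,I_g\rangle$ is constant on $u_0+X_\varepsilon(z)$.*

**Proof.** We first reserve some points at which the constraints can be corrected. For each $z$, the space $I_g'(u_0)X(B(z,\varepsilon))$ is independent of $\varepsilon$ for small $\varepsilon$. A finite partition of unity on $\overline\Omega$ shows that these spaces together span $\mathbb R^n$. Hence there is a set $Q$ of at most $n$ points such that

$$I_g'(u_0)X(Q_\eta)=\mathbb R^n\quad\text{for every }\eta>0.\tag{6}$$

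Put $h=(g,f)$ and $V(z)=V_h(u_0,z)\subset\mathbb R^{n+1}$. Among the subspaces having a frame at $u_0$ disjoint from $Q$, choose one, $W$, of maximal dimension $k$. Let $P$ be such a frame of $W$.

**Lemma 5.3.** *The vector $(0,1)$ does not belong to $W$. In particular, $k\le n$.*

**Proof of 5.3.** Choose $\rho>0$ such that $I_f$ is constant on the part of $I_g^{-1}(a)$ within distance $2\rho$ of $u_0$. Choose $\eta$ with $P_\eta\cap Q_\eta=\emptyset$. By (6) and 4.2, there is $\delta>0$ such that every vector of norm less than $\delta$ equals $\Delta_g(u_0,w')$ for some $w'\in X(Q_\eta)$ with $\|w'\|<\rho$. By continuity, take $\varepsilon\le\min(\eta,\rho)$ such that $|\Delta_g(u_0,w)|<\delta$ whenever $\|w\|<\varepsilon$.

Suppose that $(0,1)\in W$. By 3.2 there are $w_1,w_2\in X_\varepsilon(P)$ with

$$\Delta_g(u_0,w_1)=\Delta_g(u_0,w_2)=s,\qquad \Delta_f(u_0,w_1)\ne\Delta_f(u_0,w_2).$$

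Choose $w'$ as above with $\Delta_g(u_0,w')=-s$. By (3), the two functions $u_0+w'+w_i$ lie on $I_g^{-1}(a)$ and give different values to $I_f$. Both are within $2\rho$ of $u_0$, a contradiction. ∎

**Lemma 5.4.** *At most $n-k$ points $z\notin Q$ satisfy $V(z)\not\subset W$.*

**Proof of 5.4.** We use the following theorem of R. Rado [11]. One can choose linearly independent vectors, one from each member of a finite family of subspaces, if and only if every subfamily of $j$ members spans a space of dimension at least $j$.

Suppose that there is a set $S$ of $n+1-k$ such points. It is disjoint from $P$, since $V(z)\subset W$ on $P$. For $T\subset S$, let $\kappa(T)$ be the dimension of the image of $\sum_{z\in T}V(z)$ in $\mathbb R^{n+1}/W$. Since $\kappa(S)\le|S|$, there is a minimal non-empty $T\subset S$ with $\kappa(T)\le|T|$.

Every non-empty proper subset $T'$ of $T$ satisfies $\kappa(T')\ge|T'|+1$. If $|T|\ge2$, removing one point shows that $\kappa(T)=|T|$. If $|T|=1$, the same equality holds because $V(z)\not\subset W$.

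Rado's theorem now gives vectors $e_z\in V(z)$, $z\in T$, whose classes form a basis of $W'/W$, where $W'=W+\sum_{z\in T}V(z)$. Then $P\cup T$ is a frame of $W'$ at $u_0$, disjoint from $Q$. This contradicts the maximality of $k$. ∎

**End of the proof of 5.2.** By 5.3, some linear form $(s,\tau)\mapsto\tau-\langle y^\star,s\rangle$ vanishes on $W$. Put

$$Z=Q\cup\{z:V(z)\not\subset W\}.$$

By 5.4, $|Z|\le2n-k\le2n$. For $z\notin Z$ and small $\varepsilon$, we have $\Delta_h(u_0,X_\varepsilon(z))\subset V(z)\subset W$, which is the conclusion. ∎

**Corollary 5.5.** *(A piece of a level line suffices). Under the assumptions of 5.2 together with $(H)$, the integrand $f-\langle y^\star,g\rangle$ is a null Lagrangian.*

**Proof.** Put $f_0=f-\langle y^\star,g\rangle$. By 5.2, $V_{f_0}(z)=\{0\}$ outside the finite set $Z$. By 3.4(ii), $L_{f_0}=\{0\}$. ∎

**Corollary 5.6.** *(The global rule for $p>d$). Under the assumptions of 5.2, suppose that $p>d$ and that $I_f$ and $I_g$ are real analytic along every affine line of $X$. Then there are $y^\star\in\mathbb R^n$, $c\in\mathbb R$, points $z_1,\dots,z_q\in\Omega$ with $0\le q\le2n$, and continuous functions $\phi_j:\mathbb R^m\to\mathbb R$ such that*

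$$I_f(u)=c+\langle y^\star,I_g(u)\rangle+\sum_{j=1}^q\phi_j(u(z_j))\qquad\text{for all }u\in X.$$

**Proof.** Take $y^\star$ and $Z$ from 5.2, and put $f_0=f-\langle y^\star,g\rangle$. Let $z\notin Z$, let $\varepsilon$ be given by 5.2, and let $w\in X(B(z,\varepsilon))$. Then $\Delta_{f_0}(u_0,tw)=0$ for small $t$, and hence for all $t$ by analyticity.

Given $v\in X$, choose $\chi\in C_c^\infty(B(z,\varepsilon))$ equal to $1$ near $\operatorname{supp}w$, and put $y=\chi(v-u_0)$. By (2),

$$\Delta_{f_0}(v,w)=\Delta_{f_0}(u_0,y+w)-\Delta_{f_0}(u_0,y)=0.$$

Using a partition of unity and adding the pieces one at a time, we obtain $\Delta_{f_0}(v,w)=0$ for all $v\in X$ and $w\in X(\mathbb R^d\setminus Z)$.

Now let $w\in X$ vanish on $Z$. For $z\in Z$, Morrey's inequality gives

$$\sup_{B(z,\rho)}|w|\le C\rho^{1-d/p}\|\nabla w\|_{L^p(B(z,\rho))}.$$

Cutting $w$ off at scale $\rho$ around $Z$ therefore approximates it in $X$ by elements of $X(\mathbb R^d\setminus Z)$. By continuity, $I_{f_0}(u)$ depends only on the values of $u$ on $Z$.

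Every $u\in X$ vanishes outside $\Omega$. Write $Z\cap\Omega=\{z_1,\dots,z_q\}$, and choose $\zeta_j\in C_c^\infty(\Omega)$ with disjoint supports and $\zeta_j(z_j)=1$. By (3),

$$I_{f_0}(u)=I_{f_0}\Big(\sum_j u(z_j)\zeta_j\Big)=I_{f_0}(0)+\sum_j\Delta_{f_0}\big(0,u(z_j)\zeta_j\big).$$

This is the required formula. ∎

**Remark 5.7.** Example 5.1 shows that $2n$ cannot be lowered in 5.2 or in 5.6.

Nor can analyticity be omitted from 5.6. For $p>d$ and $g=|\nabla u|^p$, the functions on $I_g^{-1}(1)$ are regular points and are uniformly bounded by some $M$. With $f=\max(|u|-M,0)^2$, the functional $I_f$ vanishes on this level line. The formula of 5.6 would give $I_f=y^\star I_g$ on all functions vanishing at the points $z_j$. Small functions force $y^\star=0$, and large ones then give a contradiction.
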